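# Beat the Mean Bandit: A Simpler Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Beat-the-Mean is an elimination algorithm for dueling bandits whose preferences are only approximately transitive. Its regret is, with high probability, linear in the number of bandits and logarithmic in the horizon (Yue & Joachims, 2011). We give a short, self-contained proof of this theorem for the unmodified algorithm under the original assumptions. The proof makes two probability estimates and is otherwise deterministic. It also accounts for the dependence of the working set on the data, and it improves the dependence on the transitivity parameter from $\gamma^7$ to $\gamma^5$.

## 1. Introduction

In the Dueling Bandits Problem (Yue et al., 2009), a learner must find the best of $K$ strategies from noisy pairwise comparisons. Beat-the-Mean scores each strategy against random opponents from a working set and repeatedly discards the lowest scorer. The main theorem of Yue & Joachims (2011), their Theorem 1, bounds its regret over $T$ comparisons by $\mathcal O(\gamma^7K\log T/\epsilon_*)$. Here $\gamma$ measures the failure of transitivity and $\epsilon_*$ is the smallest gap to the best strategy.

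The original proof makes five separate tail estimates: three for the survival of the best strategy, one for the length of a round, and one for the number of discarded comparisons. Each treats the working set as fixed, although that set is chosen using the very comparisons being estimated.

In this paper, we prove once that all scores are accurate. Survival and round length then follow from three inequalities, and a single count gives the regret. The accuracy bound rests on a simple feature of the algorithm: its decisions depend on how many stored comparisons were won, and never on who the opponents were.

## 2. Related Work

Deducing the behavior of an elimination algorithm from one accuracy event is standard for conventional bandits (Even-Dar et al., 2006). From Yue & Joachims (2011) we keep two ideas: using the worst active bandit as a reference, and charging each comparison to the round that deletes it. Our Observation 1 is a variant of their two observations, and we prove it in full.

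The closest later work is by Deb et al. (2026), who analyze a replicable variant of Beat-the-Mean. They point out that the working set depends on the samples, and they represent stored comparisons as prefixes of pre-drawn opponent lists. We use that representation in our count. They also deduce survival and round length from one accuracy event, as our Lemma 2 does. They obtain that event by a union bound over exponentially many working sets, which their much wider confidence intervals can absorb. The original intervals cannot, so our Lemma 1 argues differently.

Saha & Gaillard (2022) obtain expected regret $\mathcal O(\sum_{k>1}\log T/\epsilon_{1,k})$ without transitivity, using a different algorithm. They also analyze a simple elimination rule whose high probability bound is quadratic in $K$. Neither result implies the theorem considered here.

Our tools are classical: deferred decisions (Motwani & Raghavan, 1995), Bernoulli likelihood ratios (Wald, 1947), and the maximal inequality of Ville (1939).

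## 3. The Learning Problem

Let $\mathcal B=\{b_1,\dots,b_K\}$ with $K\ge2$. In a comparison, $b_i$ beats $b_j$ with probability $p_{i,j}=1/2+\epsilon_{i,j}\in(0,1)$, independently of the past. We have $\epsilon_{i,j}=-\epsilon_{j,i}$, and $\epsilon_{i,j}>0$ for $i<j$. The learner does not know this ordering.

Comparing $b_i$ with $b_j$ costs $(\epsilon_{1,i}+\epsilon_{1,j})/2$. The **regret** $R_T$ is the total cost of $T$ comparisons. We write $\epsilon_*=\min_{k>1}\epsilon_{1,k}$ and $L=\log(2KT)$, with natural logarithms.

### 3.1. Modeling Assumptions

We assume the following for $1<j<k$. Both conditions hold automatically when $j=1$ or $j=k$.

**Relaxed Stochastic Transitivity.** For a known $\gamma\ge1$,
$$\max\{\epsilon_{1,j},\epsilon_{j,k}\}\le\gamma\,\epsilon_{1,k}.\tag{1}$$

**Stochastic Triangle Inequality.**
$$\epsilon_{1,k}\le\epsilon_{1,j}+\epsilon_{j,k}.\tag{2}$$

## 4. Algorithm and Analysis

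The algorithm keeps a working set $W$ of **active** bandits. Each active $b_i$ **owns** $n_i$ records of past comparisons, of which $w_i$ are wins. The following symbols always denote current values:
$$\hat P_i=\frac{w_i}{n_i},\qquad n^*=\min_{b_i\in W}n_i,\qquad c^*=3\gamma^2\sqrt{L/n^*}.$$
By convention, $\hat P_i=1/2$ if $n_i=0$, and $c^*=1$ if $n^*=0$.

> **Algorithm 1.** Beat-the-Mean, with the online parameters of Yue & Joachims (2011)
>
> 1. Start with $W=\mathcal B$ and no records.
> 2. While $|W|>1$ and fewer than $T$ comparisons have been made:
>    - *Compare.* Take $b_i\in W$ with $n_i=n^*$. Compare it with a uniformly random opponent from $W$, possibly itself, and give the record to $b_i$.
>    - *Test.* If $\max_W\hat P-\min_W\hat P\ge2c^*$, remove from $W$ a bandit with the smallest $\hat P$. Delete all records that have it as owner or opponent.
> 3. Return an active bandit with the largest $\hat P$.
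>
> Ties are broken at random or by a fixed order.

**Notation and terminology.** **Round** $\ell$ is the period after exactly $\ell-1$ removals, and $W_\ell$ is its working set. Removing $b_1$ is a **mistake**. The **worst** active bandit is the one of largest index. If $b_k$ is the worst bandit in $W_\ell$, we put
$$\epsilon_\ell=\epsilon_{1,k},\qquad \eta_\ell=\min_{s\le\ell}\epsilon_s,\qquad P_i=\frac1{|W_\ell|}\sum_{b_j\in W_\ell}p_{i,j}.$$

The modeling assumptions enter only through the next statement. Appendix A contains its proof and all the others.

**Observation 1.** *Suppose $b_1\in W_\ell$, and let $b_k$ be the worst bandit in $W_\ell$. Then*

- (a) $\epsilon_{1,j}\le\gamma\eta_\ell$ *for all* $j\le k$;
- (b) $P_1-P_k\ge\epsilon_\ell$;
- (c) $P_i-P_1\le(\gamma^2-1)\epsilon_\ell$ *for all* $b_i\in W_\ell$.

### 4.1. Online Setting

If Algorithm 1 stops before the horizon, the returned bandit is compared with itself until time $T$.

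If instead the horizon interrupts the algorithm, the returned bandit is never played. No algorithm can guarantee to identify $b_1$ by time $T$ for arbitrarily small gaps, so correctness then means that $b_1$ is still active, as in the original proof. For such a run we define the remaining sets $W_\ell$ by removing bandits one at a time, in any order, down to $W_K=\{b_1\}$. The bound below holds for all these orders simultaneously.

**Theorem 1.** *Let $T\ge K$. The probability of a mistake is at most $1/(2T)$, and a mistake-free run that stops before the horizon returns $b_1$. For every $d\ge1$, the probability that the run is mistake-free and violates*
$$R_T\;\le\;261\,dL\sum_{\ell=1}^{K-1}\frac{\gamma^5}{\eta_\ell}\;\le\;261\,dL\sum_{\ell=1}^{K-1}\min\left\{\frac{\gamma^6}{\epsilon_\ell},\frac{\gamma^5}{\epsilon_*}\right\}\tag{3}$$
*is at most $T^{-d}$.*

**Corollary 1.** *With the same probability guarantee, mistake-free runs satisfy*
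$$R_T\le261\,dL\sum_{k=2}^K\frac{\gamma^6}{\epsilon_{1,k}}.$$

Since $L\le3\log T$, $\gamma\ge1$ and $\epsilon_\ell\ge\epsilon_*$, the bound (3) implies, term by term, the original bound
$$\mathcal O\left(\sum_{\ell=1}^{K-1}\min\left\{\frac{\gamma^7}{\epsilon_\ell},\frac{\gamma^5\epsilon_\ell}{\epsilon_*^2}\right\}\log T\right).$$
It also gives $\mathcal O(\gamma^5K\log T/\epsilon_*)$ in place of $\mathcal O(\gamma^7K\log T/\epsilon_*)$. Corollary 1 likewise replaces the $\gamma^8$ of the original corollary by $\gamma^6$.

## 5. Comparing the Proofs

| Task | Yue & Joachims (2011) | This paper |
|---|---|---|
| Scores are accurate | Estimated anew at each use, with $W$ treated as fixed | Proved once (Lemma 1) |
| $b_1$ survives | Three cases, each with a tail bound (their Lemmas 1 and 2) | Two deterministic inequalities |
| Rounds end | A further tail bound (their Lemma 3) | One deterministic inequality |
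| Few records are deleted | A carry-over estimate and a tail bound for each round (their Lemma 4) | One tail bound for the total |

Two of our steps address the dependence of $W$ on the data, which the original proof leaves untreated. They are the supermartingale in Lemma 1 and a union bound over removal orders in the final count. If the working sets could be treated as fixed, the first would reduce to Hoeffding's inequality and the second would be unnecessary.

## 6. Conclusion

The regret theorem for Beat-the-Mean follows from one accuracy bound and one count, with no change to the algorithm or its assumptions. We have not treated the separate PAC guarantee of Yue & Joachims (2011), and we do not claim that $\gamma^5$ is optimal.

## A. Extended Analysis

*Proof of Observation 1.* (a) In each round $s\le\ell$, the worst bandit has index at least $k\ge j$. Hence $\epsilon_{1,j}\le\gamma\epsilon_s$ by (1).

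(b) The difference $P_1-P_k$ is the average of $\epsilon_{1,j}+\epsilon_{j,k}$ over $b_j\in W_\ell$. Apply (2).

(c) We always have $\epsilon_{i,j}\le\gamma\epsilon_{1,j}$: this is (1) if $i\le j$, and otherwise the left side is negative. By (a), every $b_j\in W_\ell$ therefore satisfies
$$\epsilon_{i,j}-\epsilon_{1,j}\le(\gamma-1)\gamma\epsilon_\ell\le(\gamma^2-1)\epsilon_\ell.$$
Average over $b_j\in W_\ell$. $\square$

### A.1. Online Setting

We use two standard inequalities.

- *Ville's inequality* (Ville, 1939). A nonnegative supermartingale with initial value at most 1 ever reaches $x>0$ with probability at most $1/x$.
- *Pinsker's inequality* (see Cover & Thomas, 2006). For $0<p<1$ and $0\le q\le1$, with $0^0=1$,
$$\left(\frac qp\right)^{q}\left(\frac{1-q}{1-p}\right)^{1-q}\ge e^{2(q-p)^2}.$$

**Lemma 1.** *For $d\ge1$, let $E_d$ be the event that, at every test, every active $b_i$ with $n_i\ge1$ satisfies $|\hat P_i-P_i|<\sqrt{dL/n_i}$. Then $E_d$ fails with probability at most $T^{-d}/2$.*

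*Proof.* Fix $i,m\in\{1,\dots,K\}$ and $n\in\{1,\dots,T\}$, and put $\theta=\sqrt{dL/n}$. We show that, with probability at most $e^{-2dL}$, some test has
$$b_i\in W,\qquad |W|=m,\qquad n_i=n,\qquad \hat P_i\ge P_i+\theta.\tag{4}$$
Exchanging wins and losses gives the same bound for downward deviations. The lemma then follows from the union bound, since $2K^2Te^{-2dL}\le T^{-d}/2$.

For the current $W$, write $S=\sum_{b_j\in W}p_{i,j}$ and $F=\sum_{b_j\in W}(1-p_{i,j})$. Both are positive and can only decrease.

We observe the run through a *transcript* that omits opponents. For each comparison it shows the owner and whether the owner won. For each removal it shows the bandit removed and which records were deleted.

Suppose we replace the opponent of a surviving record by another active bandit, keeping the outcome. The transcript so far is unchanged, and the only factor that changes in the probability of the run is the probability of that outcome. Given the transcript, the opponents in $b_i$'s surviving records are therefore independent. A win has opponent $b_j\in W$ with probability $p_{i,j}/S$, and a loss has opponent $b_j$ with probability $(1-p_{i,j})/F$.

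Put $\lambda=m\theta$ and
$$M=\left(1+\frac\lambda S\right)^{w_i}\left(1-\frac\lambda F\right)^{n_i-w_i},$$
except that $M=0$ once $b_i$ is removed or $F<\lambda$. Apart from this drop to zero, two kinds of step can change $M$.

- *A new record for $b_i$* multiplies $M$ by a factor of mean
$$\frac S{|W|}\left(1+\frac\lambda S\right)+\frac F{|W|}\left(1-\frac\lambda F\right)=1.$$
- *A removal* changes $S$ to some $S'$, and each win survives with probability $S'/S$. That win's factor becomes $1+\lambda/S'$ if it survives and $1$ otherwise, so its mean is still $1+\lambda/S$. The same calculation applies to losses, and the factors are independent.

Thus $M$ is a nonnegative supermartingale with respect to the transcript, with initial value at most 1.

If (4) holds, put $p=P_i$ and $q=p+\theta\le\hat P_i\le1$. Then $S=mp$, $F=m(1-p)\ge\lambda$ and $w_i\ge nq$. By Pinsker's inequality,
$$M\ge\left(\frac qp\right)^{nq}\left(\frac{1-q}{1-p}\right)^{n(1-q)}\ge e^{2n\theta^2}=e^{2dL}.$$
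Ville's inequality completes the proof. $\square$

**Lemma 2.** *Consider a test in round $\ell$, with $b_1\in W_\ell$.*

- (a) *On $E_1$, the test does not remove $b_1$.*
- (b) *On $E_d$, if the test removes nothing, then $n^*<64d\gamma^4L/\epsilon_\ell^2$.*

*Proof.* Both claims are immediate if $n^*=0$. Otherwise put $r=\sqrt{L/n^*}$, so that $2c^*=6\gamma^2r$, and let $b_k$ be the worst bandit in $W_\ell$.

(a) If $b_1$ has the smallest $\hat P$, then Observation 1(b) gives $\epsilon_\ell\le P_1-P_k<2r$. By Observation 1(c), every active $b_i$ then satisfies
$$\hat P_i-\hat P_1<(\gamma^2-1)\epsilon_\ell+2r\le2\gamma^2r<2c^*.$$
So nothing is removed.

(b) We have $\epsilon_\ell\le P_1-P_k<2c^*+2\sqrt d\,r\le8\gamma^2\sqrt{dL/n^*}$. $\square$

*Proof of Theorem 1.* By Lemmas 1 and 2(a), a mistake has probability at most $1/(2T)$. A mistake-free run that stops before the horizon has $W=\{b_1\}$, so it returns $b_1$ and incurs no further regret. The second inequality in (3) holds because $\eta_\ell\ge\epsilon_*$ and, by Observation 1(a), $\eta_\ell\ge\epsilon_\ell/\gamma$. It remains to prove the first.

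Give each bandit in advance an infinite list of independent uniform draws from $\mathcal B$. When it needs an opponent, it reads on to the next active entry. This leaves the law of the run unchanged. At all times, the records of an active $b_i$ correspond to the first $n_i$ entries of its list that lie in $W$.

*A tail bound for the lists.* Fix a removal order $v_1,\dots,v_{K-1}$ of $\mathcal B\setminus\{b_1\}$. It determines sets $V_\ell=\mathcal B\setminus\{v_1,\dots,v_{\ell-1}\}$. Compute $\eta_\ell$ from these sets, and put
$$N_\ell=\left\lceil\frac{64d\gamma^4L}{\eta_\ell^2}\right\rceil,\qquad A=\sum_{\ell=1}^{K-1}\eta_\ell N_\ell.$$
The $N_\ell$ are nondecreasing. Since $\eta_\ell<1/2$ and $L>1$,
$$dKL\le A\le65\,d\gamma^4L\sum_{\ell=1}^{K-1}\frac1{\eta_\ell}.\tag{5}$$

Let *table $\ell$* have one row for each bandit in $V_\ell$, consisting of the first $N_\ell$ entries of its list that lie in $V_\ell$. Let $D_\ell$ count the entries of this table that equal $v_\ell$. This variable depends only on the lists, and it is binomial with mean $N_\ell$.

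The $D_\ell$ are independent. Indeed, in the lists restricted to $V_\ell$, the positions of $v_\ell$ determine $D_\ell$. These positions are independent of the lists restricted to $V_{\ell+1}$, which determine all later counts. Using $e^x-1\le2x$ on $[0,1]$, we obtain
$$\mathbf E\exp\Big(\sum_\ell\eta_\ell D_\ell\Big)\le\exp\Big(\sum_\ell N_\ell(e^{\eta_\ell}-1)\Big)\le e^{2A}.$$
By Markov's inequality and (5), the bound
$$\sum_\ell\eta_\ell D_\ell\le3A\tag{6}$$
fails with probability at most $e^{-A}\le(2KT)^{-dK}$. There are fewer than $K^K$ orders, so (6) holds for all of them except with probability at most $T^{-d}/2$.

*The count.* With probability at least $1-T^{-d}$, the event $E_d$ occurs and (6) holds for every order. Consider a mistake-free run with these properties, and take its own removal order, so that $V_\ell=W_\ell$.

Comparisons of $b_1$ with itself are free, and the first comparison of each round costs at most $1/2$. Any other comparison, made in round $s$ say, directly follows a test that removed nothing. By Lemma 2(b), its owner then held $n^*<N_s$ records, so its list entry is in table $s$.

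Charge this comparison to the last $\ell$ for which $W_\ell$ contains both of its bandits. Its entry is still in table $\ell$, because $W_\ell\subseteq W_s$ and $N_\ell\ge N_s$. Moreover, the entry either lies in the row of $v_\ell$ or equals $v_\ell$. Hence at most $N_\ell+D_\ell$ comparisons are charged to $\ell$, and each costs at most $\gamma\eta_\ell$ by Observation 1(a). By (6) and (5),
$$R_T\le\frac{K-1}2+\gamma\sum_{\ell=1}^{K-1}\eta_\ell(N_\ell+D_\ell)\le\frac{K-1}2+4\gamma A\le261\,dL\sum_{\ell=1}^{K-1}\frac{\gamma^5}{\eta_\ell}.\qquad\square$$

*Proof of Corollary 1.* The worst bandit in $W_\ell$ has index at least $|W_\ell|=K+1-\ell$. Observation 1(a) therefore gives $1/\eta_\ell\le\gamma/\epsilon_{1,K+1-\ell}$. Substitute this into (3). $\square$
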